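# Attack-resilient Estimation of Sampled Nonlinear Systems against Eavesdropping Actuator Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a sampled nonlinear plant can be monitored when an actuator attacker can read, but not alter, the sensor outputs. The plant is smooth and control-affine, has relative degree one from the attack, has no process noise, and runs for a fixed time. It is sampled with period $\epsilon\to0$ in Gaussian noise of fixed covariance, and its initial state is known within $\sqrt\epsilon$. Attacks are bounded and $\alpha$-Hölder in mean square, with $\alpha\in[0,1]$ known. For a minimal sensor set, we find the exact orders of the state error transverse to the attack directions, of the largest undetected output deviation, and of the transverse error of an undetected attack. For non-involutive attack directions and $\alpha=0$, the two transverse errors have orders $\epsilon^{1/3}$ and $\epsilon^{3/8}$, whereas $O(\epsilon^{2/5})$ is attainable against attacks fixed in advance. They fall to $\sqrt\epsilon$ exactly when $\alpha\ge1/2$ and $\alpha\ge(\sqrt5-1)/4$, respectively. Measuring the whole state improves $\epsilon^{1/3}$ only to $\epsilon^{4/9}$.

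## 1 Introduction

The measurements of a cyber-physical system may be authenticated without being encrypted. An attacker who has seized the actuators can then watch the same noisy data as the defender.

Kim, Guo, Zhu and Liu [1] designed an attack-resilient estimator for continuous-time nonlinear plants with sampled outputs. They bound its error in probability for small noise and a short sampling period. They assume that the indirectly measured attack enters through a state-independent matrix (their Assumption 4.1) and that attacks have bounded slope (their Assumption 5.1). Neither assumption says what the attacker knows.

This may seem immaterial, since a worst-case guarantee ranges over all attack signals. However, a probability bound for each fixed signal does not cover signals that react to the noise. We ask how much stronger the attacker becomes by reading the sensors, and whether these two assumptions protect against it.

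**Literature review.** Paper [2] treats resilient estimation of stochastic linear systems. The trade-off between stealth and damage in linear systems is studied in [3], and paper [4] rewrites intercepted innovations without changing their distribution. Paper [5] hides actuator attacks between samples. Signed area enclosed between samples limits the approximation of nonlinear differential equations [6,7]. Our attacks leave the sensors intact, and each of their loops lasts for many samples.

The closest rates come from statistics, where the signal is fixed before the noise is drawn. Bickel and Ritov [8] found the smoothness threshold $2k+1/4$ for root-$n$ estimation of an integrated squared $k$-th derivative. Signed area behaves like $k=1/2$, which suggests the threshold $\alpha=1/4$ here. Ingster's $L^2$ detection boundary [9] for smoothness $1+\alpha$ is $\epsilon^{(2+2\alpha)/(5+4\alpha)}$. Paper [10] shows that interaction on the statistician's side moves such a threshold under privacy constraints. We know of no corresponding sharp rates for a signal that reacts to the observations.

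Our attacks borrow three ideas: motion along Lie brackets by small loops [11], feedback based on the receiver's posterior [12], and Kyle's insider, who trades on the gap between a secret and its public estimate [13].

**Contributions.** In the model of Section 3, eavesdropping changes the exponents.

1. We find the minimax transverse error for minimal and for full sensing. Either assumption of [1] alone gives order $\sqrt\epsilon$. For non-involutive attack directions, the threshold for this order is $\alpha=1/2$. With minimal sensing, the lower bound uses two attacks with exactly the same output distribution.
2. With minimal sensing, Ingster's boundary is replaced by the strictly larger $\epsilon^{(3+4\alpha)/(8+8\alpha)}$. This holds even under both assumptions of [1].
3. With minimal sensing and non-involutive directions, we find the minimax error of a defender who may raise an alarm instead of estimating. Its threshold is $\alpha=(\sqrt5-1)/4$.

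**Paper organization.** Section 2 gives an example and Section 3 the model. Section 4 describes the algorithms. The results are stated in Section 5, discussed in Section 6 and proved in Section 7.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2[0,T]$ norm, and $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$. For planar vectors, $u\wedge v=u_1v_2-u_2v_1$. Positive constants $c,C$ depend only on the model and on the confidence level. The relation $a\asymp b$ means $cb\le a\le Cb$ for small $\epsilon$, and $a\sim b$ means $a/b\to1$. Bounds in probability, written $O_P$, are uniform over admissible attacks and initial conditions.

## 2 Motivating example

Consider a wheeled robot whose constant speed and turn commands are corrupted:
$$\dot p_1=(u_1+d_1)\cos\vartheta,\qquad \dot p_2=(u_1+d_1)\sin\vartheta,\qquad \dot\vartheta=u_2+d_2 .$$
The defender samples $p_1$ and $\vartheta$, and possibly $p_2$. The attacker cannot push the robot sideways directly. One might therefore expect averaging to reduce the sideways error to order $\sqrt\epsilon$.

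However, small oscillations of speed and heading produce sideways motion, as in parallel parking. The direction of this motion depends on the orientation of loops buried in the sensor noise. The robot satisfies Assumption 3.1 below once its equations are modified outside $|\vartheta|\le1$.

## 3 Problem formulation

**System model.** Let $x=(\xi,\eta)\in\mathbb R^p\times\mathbb R^{p'}$, with $p,p'\ge1$, and
$$\dot x=f(x)+G(x)d(t),\qquad y_k=\begin{bmatrix}z_{2,k}\\ z_{3,k}\end{bmatrix}=h(x(t_k))+v_k,\qquad h(x)=\begin{bmatrix}\xi\\ h_3(x)\end{bmatrix}.\tag{1}$$
Here $t_k=k\epsilon$ for $k=1,\dots,T/\epsilon$, and $T$ is fixed. The noises $v_k=(v_{2,k},v_{3,k})$ are independent $\mathcal N(0,R)$, with fixed $R>0$.

As in [1], $z_2$ reveals the actuator attack after one integration, and $z_3$ denotes the remaining unattacked outputs. Sensing is *minimal* if $z_3$ is absent, and *full* if $h_3(x)=\eta$.

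**Assumption 3.1.** We have $G=\begin{bmatrix}B\\ \Gamma B\end{bmatrix}$, where $B(x)$ is an invertible $p\times p$ matrix. The maps $f,B,B^{-1},\Gamma,Dh_3$ are smooth and bounded, as are their derivatives of each order.

**Attack model.** The value $d(t)$ is a measurable function of $t$, of a private random seed independent of the noise, and of the outputs $y_k$ with $t_k\le t$. For fixed $\bar d>0$ and $\alpha\in[0,1]$, an admissible attack satisfies
$$|d(t)|\le\bar d,\qquad \|d(t)-d(s)\|_2\le2\bar d\,|t-s|^\alpha.\tag{2}$$
These classes shrink as $\alpha$ grows. For $\alpha=0$ the attack is merely bounded, and $\alpha=1$ covers bounded slope. We call a deterministic attack *blind*.

**Knowledge of the defender.** The defender knows the model, $\bar d$, $\alpha$, and a point $\hat x_0$ with $|\hat x_0-x(0)|\le\sqrt\epsilon$. Let $x^\circ=(\xi^\circ,\eta^\circ)$ be the attack-free trajectory from $\hat x_0$.

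**Objective.** We use the transverse error
$$\ell=\operatorname{dist}\big(\hat x-x(T),\operatorname{Im}G(x(T))\big)+|\hat x-x(T)|^2 .$$
For the robot, the first term is the sideways error. The second excludes estimates that lie far away along the attack directions.

Fix $\gamma\in(0,1/4]$. An alarm rule is *valid* if it fires with probability at most $\gamma$ whenever $d=0$. Each radius below is the infimum of those $r$ for which the stated guarantee can be achieved uniformly over admissible $(\hat x_0,x(0),d)$.

(a) $r_{\rm est}$: an estimator has $P(\ell>r)\le\gamma$.

(b) $r_{\rm det}$: a valid rule has $P(\text{no alarm},\ \|\xi-\xi^\circ\|>r)\le\gamma$.

(c) $r_{\rm und}$: a valid rule and an estimator have $P(\text{no alarm},\ \ell>r)\le\gamma$.

## 4 Estimator design

### 4.1 Preliminaries

Write $f=(f_\xi,f_\eta)$ and $\zeta=(t,\xi)$. For $v=(v_0,v')\in\mathbb R\times\mathbb R^p$, put
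$$V_v=(f_\eta-\Gamma f_\xi)v_0+\Gamma v',\qquad X_v=(v',V_v).$$
Eliminating $d$ from (1) gives $\dot x=X_{\dot\zeta}(x)$. We identify $v'\in\mathbb R^p$ with the *spatial* vector $(0,v')$, and write $\exp(X_v)$ for the time-one flow. Define the antisymmetric bilinear map $\Omega_x$ by
$$DX_v\,X_u-DX_u\,X_v=(0,\Omega_x(u,v)).$$
The fields $X_v$ with $v$ spatial span $\operatorname{Im}G$, and a nonzero vector in this span has a nonzero $\xi$-component. Hence $G$ is *involutive* (its span is closed under Lie brackets) if and only if $\Omega_x(u,v)=0$ for all $x$ and all spatial $u,v$.

We define $\dot\xi=f_\xi+Bd$ at every time. It is bounded and adapted, and $\|\dot\xi(t)-\dot\xi(s)\|_2\le C|t-s|^\alpha$.

### 4.2 Algorithm statement

**Algorithm 1 (block estimator).** Choose a block length $\delta=M\epsilon$ and a gain $g$. Let $N=\lfloor T/\delta\rfloor$ and $s_i=T-(N-i)\delta$. Set $\hat x=x^\circ$ on $[0,s_0]$. For $i=0,\dots,N-1$:

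1. Fit an affine function $\hat\xi_i(t)$ by least squares to the samples $z_{2,k}$ with $t_k\in(s_i,s_{i+1}]$.
2. Replace $\hat x=(\hat\xi,\hat\eta)$ by $\exp(X_v)(\hat x)$, where $v=\hat\xi_i(s_i)-\hat\xi$.
3. Integrate $\dot{\hat x}=X_{(1,\,d\hat\xi_i/dt)}(\hat x)$ over the block.
4. Under full sensing, add to $\hat\eta$ the block average of $g\,(z_{3,k}-\hat\eta(t_k))$. Otherwise take $g=0$.

**Algorithm 2 (detector and estimator for minimal sensing).** Choose $\lambda=L\epsilon\sim\epsilon^{1/(2+2\alpha)}$. Form $J=\lfloor T/\lambda\rfloor$ consecutive blocks of $L$ samples, ending at $T$.

1. Let $\bar z_j$ be the average of $R^{-1/2}(z_{2,k}-\xi^\circ(t_k))$ over block $j$.
2. Raise an alarm if $(L\sum_j|\bar z_j|^2)^{1/2}>\sqrt{pJ}+C_0$, where $C_0$ is a large constant.
3. Otherwise return $\hat x=x^\circ(T)+(0,\hat\theta)$, where
$$\hat\theta=\epsilon\sum_k\Phi(T,t_k)\,\Omega_{x^\circ(t_k)}\big(z_{2,k}-\xi^\circ(t_k),\dot\zeta^\circ(t_k)\big)$$
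and $\Phi$ is the transition matrix of $\dot\theta=(\partial_\eta V_{\dot\zeta^\circ})(x^\circ)\,\theta$.

## 5 Analysis

All statements concern the model of Section 3, under Assumption 3.1, with $\alpha\in[0,1]$.

**Theorem 5.1 (estimation).** If $G$ is involutive, then $r_{\rm est}\asymp\sqrt\epsilon$ for every $h_3$. If $G$ is not involutive, then
$$r_{\rm est}\asymp\begin{cases}\epsilon^{\min\{\frac12,\frac{1+2\alpha}{3+2\alpha}\}}&\text{for minimal sensing},\\[2pt] \epsilon^{\min\{\frac12,\frac{4+4\alpha}{9+6\alpha}\}}&\text{for full sensing}.\end{cases}$$
For every other $h_3$, the radius lies between these two orders.

**Theorem 5.2 (detection).** For minimal sensing, whether or not $G$ is involutive,
$$r_{\rm det}\asymp\epsilon^{\frac{3+4\alpha}{8+8\alpha}}.$$

**Theorem 5.3 (undetected error).** For minimal sensing and non-involutive $G$,
$$r_{\rm und}\asymp\epsilon^{\min\left\{\frac12,\frac{(1+2\alpha)(3+4\alpha)}{8(1+\alpha)^2}\right\}}.$$
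The exponent equals $1/2$ if and only if $\alpha\ge(\sqrt5-1)/4$.

Algorithm 1 attains the orders in Theorem 5.1, and Algorithm 2 attains those in Theorems 5.2 and 5.3. The next bound is in the spirit of [8]. It serves only as a benchmark.

**Proposition 5.1.** Against blind attacks, Algorithm 1 can be tuned so that $\ell=O_P(\epsilon^{\min\{1/2,\rho\}})$. Here $\rho=\frac{2+4\alpha}{5+4\alpha}$ for minimal sensing, and $\rho=\frac{6+6\alpha}{13+8\alpha}$ for full sensing.

Whenever an exponent in Theorem 5.1 or 5.3 is below $1/2$, it is strictly below the corresponding benchmark. The gap is therefore caused by eavesdropping.

## 6 Discussion: Why eavesdropping helps

The attacker knows the defender's posterior distribution of a small secret offset. It can rotate the offset about the center of that distribution, clockwise or counterclockwise, without changing the distribution. The outputs then carry no information about the orientation, while the Lie bracket turns orientation into transverse drift.

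To avoid an alarm as well, the attacker subtracts the posterior mean from the offset. That mean fluctuates like a random walk, so (2) allows it to be cancelled only on time scales above $\lambda$. This second scale produces the exponents in Theorems 5.2 and 5.3.

**Remark 6.1.** We do not treat process noise, hidden modes, infinite horizons or unknown $\alpha$. For $\alpha>0$, our rotating attacks are shown to be Hölder only in mean square. The attack used for Theorem 5.2 is Hölder on every sample path. ■

## 7 Estimator derivation and proofs

### 7.1 Comparison of two trajectories

**Lemma 7.1.** Let $dx=X_{d\zeta}(x)$ and $dx'=X_{d\zeta+de}(x')$ along Lipschitz paths, where $e=\xi'-\xi$ and $|e|\le1$. Define $\theta$ by $x'=\exp(X_e)(x+(0,\theta))$. Then
$$d\theta=V_{d\zeta}(x+(0,\theta))-V_{d\zeta}(x)+\Omega_x\big(e,d\zeta+\tfrac12de\big)+O\big(|e|(|e|+|\theta|)(|d\zeta|+|de|)\big),\tag{3}$$
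$$x'-x=(0,\theta)+X_e(x)+O\big(|e|(|e|+|\theta|)\big).\tag{4}$$
The path parameter need not be time, so the lemma also covers step 2 of Algorithm 1.

**PROOF.** Put $x''=x+(0,\theta)$ and $\Psi(x'',e)=\exp(X_e)(x'')$. With the fields on the right evaluated at $x''$, Taylor expansion in $e$ gives
$$D_x\Psi=I+DX_e+O(|e|^2),\qquad X_v(\Psi)=X_v+DX_vX_e+O(|e|^2|v|),$$
$$D_e\Psi\,v=X_v+\tfrac12(DX_vX_e+DX_eX_v)+O(|e|^2|v|).$$
Substitute these into $dx''=(D_x\Psi)^{-1}\big(X_{d\zeta+de}(\Psi)-D_e\Psi\,de\big)$. This yields
$$dx''=X_{d\zeta}(x'')+\big(0,\Omega_{x''}(e,d\zeta+\tfrac12de)\big)+O\big(|e|^2(|d\zeta|+|de|)\big).$$
Subtracting $dx$ and using $\Omega_{x''}-\Omega_x=O(|\theta|)$ gives (3). Equation (4) follows from $\Psi=x''+X_e(x'')+O(|e|^2)$. ■

### 7.2 Analysis of Algorithm 1

**Lemma 7.2.** Let $\epsilon^{2/5}\le\delta\le2\epsilon^{1/4}$. Take either $g=0$ and $\tau=1$, or, under full sensing, $g=\delta/\tau$ with $\sqrt\delta\le\tau\le1$. Then $\ell=O_P(\sqrt{\epsilon/\tau}+\mathcal B)$, where
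$$\mathcal B=\begin{cases}\tau(\delta^{1+2\alpha}+\epsilon\delta^{-2})&\text{in general},\\ 0&\text{for involutive }G,\\ \tau\delta^{1+2\alpha}+\sqrt\tau\,\epsilon\delta^{-3/2}&\text{for blind attacks}.\end{cases}$$

**PROOF.** *The fit.* Let $e=\hat\xi-\xi$ and $a=M^{-1/2}=\sqrt{\epsilon/\delta}$. Bars denote block averages. The two end values of a least-squares line are linear combinations of the data with weights $O(1/M)$.

Let $\nu_i$ be the sum of the norms of the two end values of the line fitted to the noise alone, plus $|\bar v_{3,i}|$ under full sensing. It has Gaussian tails at scale $a$, whatever the attack. Put
$$\beta_i=\int_{s_i}^{s_{i+1}}|\dot\xi(t)-\dot\xi(s_i)|\,dt,\qquad\text{so that}\qquad \beta_i\le C\delta,\quad\|\beta_i\|_2\le C\delta^{1+\alpha}.$$
The fit reproduces affine functions. Hence the supremum and the variation of $e$ inside block $i$ are $O(\beta_i+\nu_i)$. If the jump at $s_i$ from $e_i^-$ to $e_i^+$ is included, both are $O(\rho_i)$, where $\rho_i=\delta+\nu_{i-1}+\nu_i$ and $\nu_{-1}=0$. The residuals of the fit sum to zero, so
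$$M^{-1}\sum_k e(t_k)=\bar v_{2,i},\qquad \int_{s_i}^{s_{i+1}}e\,dt=\delta\bar v_{2,i}+O(\epsilon\rho_i).\tag{5}$$
Let $\mathcal G$ be the event that $\nu_i\le a\log(1/\epsilon)$ for all $i$. Its probability tends to one. For small $\epsilon$, on $\mathcal G$ we have $\rho_i^2\le\delta$ and $g\rho_i\le\delta$.

*The recursion.* Apply Lemma 7.1 with $x'=\hat x$. Let $\theta_i$ be the value of $\theta$ just before the jump at $s_i$. On $[0,s_0]$ we have $e=O(\delta)$ and $\dot e=O(1)$, so $|\theta_0|\le C(\sqrt\epsilon+\delta^2)\le C\sqrt\epsilon$.

On $\mathcal G$, equation (3) and Gronwall's inequality give $|\theta-\theta_i|\le C(\delta|\theta_i|+\rho_i^2)$ during steps 2 and 3. Put $\Omega_i=\Omega_{x(s_i)}$. These two steps change $\theta$ by $A_i+O(\delta|\theta_i|+\rho_i^3)$, where
$$A_i=\int_{s_i}^{s_{i+1}}\Omega_i\big(e,\dot\zeta+\tfrac12\dot e\big)dt+\tfrac12\Omega_i(e_i^-,e_i^+).$$
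By (5), $A_i=\delta\,\Omega_i(\bar v_{2,i},\dot\zeta(s_i))+Q_i+O(\epsilon\rho_i)$, with
$$Q_i=\int_{s_i}^{s_{i+1}}\Omega_i\big(e,\dot\xi-\dot\xi(s_i)+\tfrac12\dot e\big)dt+\tfrac12\Omega_i(e_i^-,e_i^+).$$
Under full sensing, (4) and (5) show that the block average of $z_{3,k}-\hat\eta(t_k)$ is
$$-\theta_i+\bar v_{3,i}-\Gamma(x(s_i))\bar v_{2,i}+O(\rho_i|\theta_i|+\rho_i^2).$$
A change of $\hat\eta$ changes $\theta$ by the same vector, up to a factor $I+O(\rho_i)$. Therefore, on $\mathcal G$,
$$\theta_{i+1}=(1-g)\theta_i+m_i+Q_i+O\big(\delta|\theta_i|+\rho_i^3+g\rho_i^2+\epsilon\rho_i\big),\tag{6}$$
where $m_i=\delta\,\Omega_i(\bar v_{2,i},\dot\zeta(s_i))+g\big(\bar v_{3,i}-\Gamma(x(s_i))\bar v_{2,i}\big)$.

*The sums.* Unrolling (6) introduces deterministic weights in $[0,1]$ whose sum is at most $C\tau/\delta$. The variables $m_i$ and $Q_i$ are also defined outside $\mathcal G$, and we bound their sums without conditioning.

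The noise of block $i$ is independent of everything determined at time $s_i$. Thus the $m_i$ are martingale differences with $\|m_i\|_2\le Ca\delta/\tau$. Their weighted sum is $O(\sqrt{\epsilon/\tau})$ in $L^2$. The last three remainders in (6), together with $Q_0=O(\rho_0^2)$, contribute in expectation at most
$$C\big((\delta+a)^3/\delta+(\delta+a)^2+\epsilon/\delta\big)\le C\sqrt\epsilon .$$
It remains to bound the weighted sum of the $Q_i$ with $i\ge1$.

- In general, $\mathbb E|Q_i|\le C(\delta^{2+2\alpha}+a^2)$.
- If $G$ is involutive, then $Q_i=0$, because all its arguments are spatial.
- For a blind attack, $\Omega_i$ is deterministic and the noise-free part of $Q_i$ is $O(\delta^{2+2\alpha})$. The rest has mean zero, since $\mathbb E\,\Omega_i(v_{2,k},v_{2,l})=0$ by independence or antisymmetry. It has $L^2$ norm $O(a\delta^{1+\alpha}+a^2)$ and involves only the noise of blocks $i-1$ and $i$. Its weighted sum is therefore $O\big(\sqrt{\tau/\delta}\,(a\delta^{1+\alpha}+a^2)\big)$ in $L^2$.

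In each case,
$$\mathbb E[|\theta_j|1_{\mathcal G}]\le C(\sqrt{\epsilon/\tau}+\mathcal B)+C\delta\sum_{i<j}\mathbb E[|\theta_i|1_{\mathcal G}].$$
Gronwall's and Markov's inequalities give $\theta_N=O_P(\sqrt{\epsilon/\tau}+\mathcal B)$. On $\mathcal G$, equation (4) gives $\ell\le C(|\theta_N|+|\theta_N|^2+\rho_{N-1}^2)$. Since $\mathbb E\rho_{N-1}^2\le C\sqrt\epsilon$, the lemma follows. ■

**Upper bounds in Theorem 5.1 and Proposition 5.1.** For involutive $G$, take $g=0$ and $\delta\sim\epsilon^{1/4}$. Otherwise, since the classes are nested, we may assume $\alpha\le1/2$, or $\alpha\le1/4$ for blind attacks. Apply Lemma 7.2 with the following choices, rounding $\delta$ up to a multiple of $\epsilon$.

| Attack | Sensing | $\delta$ | $\tau$ |
|---|---|---|---|
| eavesdropping | any, with $g=0$ | $\epsilon^{1/(3+2\alpha)}$ | $1$ |
| eavesdropping | full | $\epsilon^{1/(3+2\alpha)}$ | $\epsilon^{(1-2\alpha)/(9+6\alpha)}$ |
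| blind | any, with $g=0$ | $\epsilon^{2/(5+4\alpha)}$ | $1$ |
| blind | full | $\epsilon^{5/(13+8\alpha)}$ | $\epsilon^{(1-4\alpha)/(13+8\alpha)}$ |

These give the stated orders. ■

### 7.3 Analysis of Algorithm 2

We prove the upper bounds in Theorems 5.2 and 5.3. Define $\delta_*$ by $\delta_*^{2+2\alpha}=\epsilon\lambda^{-1/2}$. Then
$$\delta_*\sim\epsilon^{\frac{3+4\alpha}{8(1+\alpha)^2}},\qquad \lambda/\delta_*\to0,\qquad\delta_*/\sqrt\lambda\to0.\tag{7}$$
Let $w=\xi-\xi^\circ$, with block sample averages $\bar w_j$. The vectors $n_j=\sqrt L R^{-1/2}\bar v_{2,j}$ are independent standard Gaussians. Their concatenation satisfies $|n|=\sqrt{pJ}+O_P(1)$.

*False alarms.* If $d=0$, then $|w|\le C\sqrt\epsilon$, so $L\sum_j|\bar w_j|^2\le C$. The rule is therefore valid for large $C_0$.

*Missed deviations.* On block $j$, replace $w$ by its tangent line at the start of the block. Let $m_j$ be the resulting value of $\sqrt LR^{-1/2}\bar w_j$. This vector is determined before $n_j$ is drawn. The replacement changes the concatenated vector by a term of expected squared norm at most $CLJ\lambda^{2+2\alpha}\le C$. In the absence of an alarm we thus have $|n+m|\le\sqrt{pJ}+O_P(1)$.

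Successive conditioning gives $\mathbb E\exp(-\frac12n^Tm-\frac18|m|^2)=1$. By Markov's inequality, $2n^Tm\ge-\frac12|m|^2-O_P(1)$. Expanding $|n+m|^2$ shows that, in the absence of an alarm, $|m|^2=O_P(\sqrt J)$. Consequently,
$$\lambda\sum_j|\bar w_j|^2=O_P(\epsilon\sqrt J)=O_P(\delta_*^{2+2\alpha}).$$
We also have
$$\|w\|\le C\Big(\lambda\sum_j|\bar w_j|^2\Big)^{1/2}+C\lambda\|\dot w\|,\qquad\|\dot w\|\le C\|w\|/\delta_*+O_P(\delta_*^\alpha).$$
For the first inequality, bound $|w-\bar w_j|$ by $\int|\dot w|$ over each block, attaching the unused initial interval to the first block. For the second, compare $\dot w$ with a forward or backward difference quotient of step $\delta_*$.

Since $\lambda/\delta_*\to0$, we conclude that, outside an event of probability $\gamma/2$, the absence of an alarm implies
$$\|w\|\le C\delta_*^{1+\alpha},\qquad\|\dot w\|\le C\delta_*^\alpha.\tag{8}$$
This is the upper bound in Theorem 5.2.

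*The estimate.* Suppose that (8) holds. Then $\|w\|^2\le C\epsilon^{3/4}$. Since $w$ is Lipschitz, $\sup|w|^3\le C\|w\|^2$, and so $\sup|w|^2\le C\sqrt\epsilon$.

Apply Lemma 7.1 to the pair $(x^\circ,x)$. Gronwall's inequality gives $\sup|\theta|\le C(\sqrt\epsilon+\|w\|)$. Linearizing (3) in $\theta$ then gives
$$\theta(T)=\int_0^T\Phi(T,t)\,\Omega_{x^\circ}(w,\dot\zeta^\circ)\,dt+O\big(\sqrt\epsilon+\|w\|\,\|\dot w\|\big).$$
The quantity $\hat\theta$ differs from this integral by a Riemann-sum error $O(\epsilon)$ and a Gaussian term $O_P(\sqrt\epsilon)$. By (4), outside a further event of probability $\gamma/2$, we obtain $\ell\le C(\sqrt\epsilon+\delta_*^{1+2\alpha})$. This is the upper bound in Theorem 5.3. ■

### 7.4 Derivation of the attacks

We construct a signal $u(t)$ that reacts causally to readings $o_k$. It depends on an orientation $\varsigma$. For $\varsigma=\pm1$, the signal and readings are planar and we assume $\alpha<1/2$. For $\varsigma=0$, they are scalar and $\alpha\in[0,1]$.

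Let $\delta=M\epsilon$ and $\mu=\kappa\delta^{1+\alpha}$, where $\kappa>0$ is small and fixed before $\epsilon\to0$. The constants $c,C$ below do not depend on $\kappa$. We use two regimes.

- *Open regime:* $\delta\sim\epsilon^{1/(3+2\alpha)}$.
- *Stealthy regime:* $\delta\sim\delta_*$ is a multiple of $\lambda$, and $b=(\lambda/\delta)^{1+\alpha}\to0$.

In both regimes, $M\mu^2\le2\kappa^2$ for small $\epsilon$. In the stealthy regime, moreover,
$$\mu\sqrt L\sim\kappa b,\qquad \mu b\sim\kappa\sqrt\epsilon,\qquad\mu^4\le C\kappa^4\epsilon^{3/2}.\tag{9}$$
The construction is restarted with a fresh seed on each of $N\le T/\delta$ blocks. We describe one block, in local time $[0,\delta]$.

Fix a smooth function $\varphi:[0,1]\to[0,1]$ that vanishes near the ends and equals one on $[1/3,2/3]$. Put $\varphi_k=\varphi(k/M)$ and
$$u(t)=\mu\,\varphi(t/\delta)\,\big(U(t)-\pi(t)\big).$$
The processes $U$ and $\pi$ are defined recursively as follows.

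*Public quantities.* Let
$$\Lambda_k=1+\mu^2\sum_{j=1}^k\varphi_j^2,\qquad c_k=\frac\mu{\Lambda_k}\sum_{j=1}^k\varphi_j\big(o_j+\mu\varphi_j\pi(t_j)\big).$$
Let $\mathcal P_k$ be the law on the ball $\mathbb B=\{|U|\le2\}$ with density proportional to $\exp(-\Lambda_k|U-c_k|^2/2)$. Denote its mean by $\bar U_k$.

*The secret.* Draw $U_0$ from $\mathcal P_0$. If $\varsigma=0$, keep $U(t)=U_k=U_0$. Otherwise let $\chi(r)=(1-r)_+$ and
$$U_{k+1}=c_k+\operatorname{Rot}(\vartheta_k)(U_k-c_k),\qquad\vartheta_k=\frac\varsigma M\,\chi(|c_k|)\,\chi(|U_k-c_k|),\tag{10}$$
where $\operatorname{Rot}(\vartheta)$ is rotation by the angle $\vartheta$. With $\sigma_k=(U_{k+1}-U_k)/\epsilon$ and $\sigma_{-1}=\sigma_0$, interpolate by
$$\dot U(t_k+r\epsilon)=\sigma_k+(\sigma_{k-1}-\sigma_k)(1-4r+3r^2),\qquad0\le r\le1 .$$
This interpolation is causal and $C^1$, and $U(t_k)=U_k$.

*The tracker.* In the open regime, $\pi=0$. In the stealthy regime, $\pi(0)=0$. During $[j\lambda,(j+1)\lambda]$, the point $\pi$ moves straight towards $\bar U_{jL}$ by the distance $\min\{b,|\bar U_{jL}-\pi(j\lambda)|\}$. It follows a fixed smooth monotone time profile that is flat at both ends. Thus $\pi$ stays in $\mathbb B$, and $o_1,\dots,o_k$ determine it up to time $t_{k+1}$.

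**Lemma 7.3.** Let $n_k$ be independent standard Gaussians, independent of the seeds. For small $\kappa$, and then small $\epsilon$, the following hold.

(a) For all readings, $|u|\le C\mu$ and $|\dot u|\le C\mu/\delta$. If $|o_k-n_k|\le C_1\mu$, then $\|\dot u(t)-\dot u(s)\|_2\le C\kappa|t-s|^\alpha$, where this last $C$ depends on $C_1$.

If $o_k=u(t_k)+n_k$, then also:

(b) The blocks are independent and identically distributed, and $\mathbb Eu(t)=0$. The readings have the same law for $\varsigma=1$ and $\varsigma=-1$.

(c) In the stealthy regime, the Kullback–Leibler divergence of the readings from pure noise is at most $C\kappa^2$.

(d) On each block, $\mathbb E\int|u|^2dt\ge c\mu^2\delta$. If $\varsigma=\pm1$, then $\varsigma\,\mathbb E\int u\wedge\dot u\,dt\ge c\mu^2$.

**PROOF.** (a) By construction,
$$|\dot U|\le C/\delta,\qquad|\dot\pi|\le Cb/\lambda\le C/\delta,\qquad|\ddot\pi|\le Cb/\lambda^2 .$$
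The first two bounds in (a) follow. If $|o_k-n_k|\le C_1\mu$, the definition of $c_k$ and the bound $M\mu^2\le2\kappa^2$ give
$$\|c_k-c_l\|_2\le C\big(\mu\sqrt{|k-l|}+\mu^2|k-l|\big)\le C\kappa\sqrt{|k-l|/M}.\tag{11}$$
By (10), $\delta\sigma_k$ is a Lipschitz function of $(U_k,c_k)$, uniformly in $M$. Hence $\|\sigma_k-\sigma_l\|_2\le C\delta^{-1}\sqrt{|k-l|/M}$. It follows that
$$\|\dot U(t)-\dot U(s)\|_2\le C\delta^{-1}\sqrt{|t-s|/\delta}.$$
For $|t-s|<\epsilon$, this uses the continuity of $\dot U$ and the bound $\|\ddot U\|_2\le C/(\delta\epsilon\sqrt M)$.

Now $\dot u=(\mu/\delta)\varphi'(U-\pi)+\mu\varphi\dot U-\mu\varphi\dot\pi$. Over a time $r$, the increments of these three terms are bounded in $L^2$ by
$$C\frac\mu\delta\min\{1,r/\delta\},\qquad C\frac\mu\delta\min\{1,\sqrt{r/\delta}\},\qquad C\frac{\mu b}\lambda\min\{1,r/\lambda\}.$$
The second term is absent when $\varsigma=0$. Each bound that is needed is at most $C\kappa r^\alpha$. The estimate extends across blocks, because $\dot u$ vanishes near their ends.

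(b) The map (10) rotates each circle centered at $c_k$. It therefore preserves area and the distance to $c_k$. It moves a point only when $|c_k|<1$ and $|U_k-c_k|<1$, and in that case the whole circle lies in $\mathbb B$. Hence it preserves $\mathcal P_k$.

We claim that, given $o_1,\dots,o_k$, both $U_k$ and $U_{k+1}$ have law $\mathcal P_k$. This holds for $U_0$, and invariance carries it from $U_k$ to $U_{k+1}$. The next reading satisfies
$$o_{k+1}+\mu\varphi_{k+1}\pi(t_{k+1})=\mu\varphi_{k+1}U_{k+1}+n_{k+1}.$$
Bayes' formula therefore updates $\mathcal P_k$ to $\mathcal P_{k+1}$, which proves the claim.

The conditional law of each reading, given the earlier ones, thus does not depend on the sign of $\varsigma$. Negating $U_0$ and all noises negates $u$, so $\mathbb Eu=0$. Different blocks use the same rule with independent seeds and noises.

(c) By the claim, $\bar U_k$ is a martingale for the filtration of the readings. It is a Lipschitz function of $(\Lambda_kc_k,\Lambda_k)$, since its derivatives are covariances of bounded variables. Hence $|\bar U_{k+1}-\bar U_k|\le C\mu(1+|n_{k+1}|)$. By Burkholder's inequality and (9), its increment over at most $L$ steps has conditional $L^4$ norm at most $C\kappa b$.

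Put
$$q_j=\big(|\bar U_{jL}-\pi(j\lambda)|/b-1\big)_+,\qquad Z_j=|\bar U_{(j+1)L}-\bar U_{jL}|/b-1 .$$
Then $q_0=0$ and $q_{j+1}\le(q_j+Z_j)_+$. For small $\kappa$, the variable $Z_j$ has conditional mean at most $-1/2$ and conditional third absolute moment at most $8$. The inequality $(q+Z)_+^3\le q^3+3q^2Z+3qZ^2+|Z|^3$ gives
$$\mathbb Eq_{j+1}^3\le\mathbb Eq_j^3-\mathbb Eq_j^2+C .$$
Summing shows that the average of $\mathbb Eq_j^2$ is bounded. Therefore
$$\frac1M\sum_{k<M}\mathbb E\big(|\bar U_k-\pi(t_k)|^2+|\bar U_k-\pi(t_{k+1})|^2\big)\le Cb^2.\tag{12}$$
Given the earlier readings, let $u'$ and $u''$ be independent copies of $u(t_{k+1})$. The conditional $\chi^2$ divergence of $o_{k+1}$ from $\mathcal N(0,I)$ equals
$$\mathbb E\,e^{\langle u',u''\rangle}-1\le\mu^2|\bar U_k-\pi(t_{k+1})|^2+C\mu^4 .$$
This also bounds the conditional Kullback–Leibler divergence. By the chain rule, (12) and (9), the total divergence is at most $C(\mu^2b^2+\mu^4)/\epsilon\le C\kappa^2$.

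(d) By (11) and $c_0=0$, the event $|c_k|\le1/2$ has probability at least $1/2$. On this event, the density of $\mathcal P_k$ is bounded below on $\mathbb B$.

Put $Y=U-\pi$ and $Y_k=Y(t_k)$. The conditional variance of $U_k$ gives $\mathbb E|Y_k|^2\ge c$. Since $|\dot Y|\le C/\delta$, the first assertion follows. Next,
$$\int u\wedge\dot u\,dt=\mu^2\sum_{k<M}\varphi_k^2\Big(Y_k\wedge(U_{k+1}-U_k)-Y_k\wedge\big(\pi(t_{k+1})-\pi(t_k)\big)\Big)+O(\mu^2/M).$$
Given $o_1,\dots,o_k$, the increment $U_{k+1}-U_k$ has mean zero. In the first wedge product we may therefore replace $Y_k$ by $U_k-c_k$ without changing the expectation. Thus
$$\varsigma\,\mathbb E\big[Y_k\wedge(U_{k+1}-U_k)\big]=\mathbb E\big[|U_k-c_k|^2\sin|\vartheta_k|\big]\ge c/M .$$
The second wedge product vanishes in the open regime. In the stealthy regime, its conditional mean is $O(|\bar U_k-\pi(t_k)|/M)$. By (12), its total contribution is $O(\mu^2b)=o(\mu^2)$. ■

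### 7.5 Proofs of the lower bounds

Choose a point $x_*=(\xi_*,\eta_*)$ and the attack-free trajectory with $x^\circ(T)=x_*$. Take $x(0)=\hat x_0=x^\circ(0)$.

For $\varsigma=0$, let $E_0$ be any nonzero column in $\mathbb R^p$. For $\varsigma=\pm1$, use non-involutivity to choose $x_*$ and a $p\times2$ matrix $E_0$ on whose columns $\Omega_{x_*}$ is nonzero. Put
$$H=R^{-1/2}Dh(x^\circ)\begin{bmatrix}I\\ \Gamma(x^\circ)\end{bmatrix},\qquad E=E_0(E_0^TH^THE_0)^{-1/2},\qquad W_k=H(t_k)E(t_k).$$
The matrix $H$ has full column rank. Hence $E(t)$ is smooth and $W_k$ has orthonormal columns.

On a final window of length $\tau=N\delta$, the attacker generates $u$ from the readings
$$o_k=W_k^T\tilde y_k,\qquad\tilde y_k=R^{-1/2}\big(y_k-h(x^\circ(t_k))\big).$$
Before the window, $u=0$. The attacker enforces $\xi=\xi^\circ+w$, with $w=Eu$, by applying
$$d=B(x)^{-1}\big(\dot w+f_\xi(x^\circ)-f_\xi(x)\big).\tag{13}$$
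It can compute $x$ by integrating (1).

**Claim 1.** This attack is admissible for small $\kappa$.

**PROOF.** Lemma 7.1, applied to $(x^\circ,x)$, gives
$$\dot\theta=\Omega_{x^\circ}\big(w,\dot\zeta^\circ+\tfrac12\dot w\big)+O(|\theta|+\mu^2),\qquad\theta(T-\tau)=0.\tag{14}$$
Hence $|\theta|+|x-x^\circ|\le C\mu$ for all readings, and $|d|\le C\mu/\delta\le C\kappa$. Also $|o_k-n_k|\le C\mu$, where $n_k=W_k^TR^{-1/2}v_k$, so Lemma 7.3(a) applies. The function $f_\xi(x^\circ)-f_\xi(x)$ has time derivative $O(\kappa)$, and $B(x)^{-1}$ is Lipschitz in time. Thus $\|d(t)-d(s)\|_2\le C\kappa|t-s|^\alpha$. ■

Let $P_\varsigma$ be the joint law of the seeds and outputs. By (4),
$$\tilde y_k=W_ku(t_k)+\varrho_k+R^{-1/2}v_k,\qquad|\varrho_k|\le C(|\theta(t_k)|+\mu^2).$$
The remainder $\varrho_k$ is zero before the window. For minimal sensing it is identically zero.

Let $\bar P_\varsigma$ be the law obtained by omitting $\varrho_k$. We keep $u$ and $x$ as the same functions of the seeds and earlier outputs. Under $\bar P_\varsigma$ we have $o_k=u(t_k)+n_k$, and the component of $\tilde y_k$ orthogonal to $W_k$ is independent noise. Lemma 7.3(b) and (c) therefore hold for the complete outputs. Since $\varrho_k$ is determined by the seeds and earlier outputs, the chain rule gives
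$$\mathrm{KL}(\bar P_\varsigma\,\|\,P_\varsigma)=\tfrac12\sum_k\bar{\mathbb E}|\varrho_k|^2.\tag{15}$$

**Claim 2.** Let $\varsigma=\pm1$ and $\Delta=N\mu^2=\kappa^2\tau\delta^{1+2\alpha}$. Suppose that $\delta^{1-2\alpha}/\tau\to0$ and that $\tau$ is below a sufficiently small constant. Then, for a fixed vector $\omega\ne0$ and small $\epsilon$,
$$\bar P_\varsigma\big(\varsigma\,\omega^T\theta(T)\ge c\Delta\big)\ge0.99,\qquad\mathrm{KL}(\bar P_\varsigma\,\|\,P_\varsigma)\le C\tau\Delta^2/\epsilon .$$

**PROOF.** Let $s_i$ be the start of block $i$. Let $\omega_i$ be $\Omega_{x^\circ(s_i)}$ evaluated on the two columns of $E(s_i)$, and let $\omega$ be the corresponding value at $T$. Then $\omega\ne0$ and $|\omega_i-\omega|\le C\tau$. With integrals over block $i$, define
$$I_i=\Omega_{x^\circ(s_i)}\Big(E(s_i)\int u\,dt,\ \dot\zeta^\circ(s_i)\Big),\qquad S_i=\int u\wedge\dot u\,dt .$$
Within a block, $\theta$ varies by $O(\mu\delta)=O(\delta^2)$. Freezing the coefficients in (14) gives
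$$\theta(s_{i+1})-\theta(s_i)=I_i+\tfrac12\omega_iS_i+O\big(\delta|\theta(s_i)|+\delta^3\big).$$
Under $\bar P_\varsigma$, the $I_i$ are independent, centered and $O(\mu\delta)$. The $S_i$ are independent, identically distributed and $O(\mu^2)$. The hypothesis implies that $\mu\delta\sqrt N$, $\mu^2\sqrt N$ and $\delta^2$ are all $o(\Delta)$.

Gronwall's inequality now gives $\sup_t\|\theta(t)\|_2\le C\Delta$. Together with (15), this proves the second assertion. Summing the recursion also gives
$$\big\|\theta(T)-\tfrac12\omega N\,\bar{\mathbb E}S_0\big\|_2\le(C\tau+o(1))\Delta .$$
Lemma 7.3(d) and Chebyshev's inequality prove the first assertion. ■

Given any estimate $\hat x$, define the statistic $\check\theta=\hat\eta-\eta_*-\Gamma(\hat x)(\hat\xi-\xi_*)$. In our constructions, $x(T)=x_*+(0,\theta(T))$. The matrix $[-\Gamma(x)\ \ I]$ annihilates $\operatorname{Im}G(x)$, and $\Gamma$ is bounded and Lipschitz. Hence
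$$|\check\theta-\theta(T)|\le C\ell.\tag{16}$$

**The bound $\sqrt\epsilon$.** For any $x_*$, compare $x^\circ$ with the trajectory whose initial $\eta$ is shifted by a vector of length $\kappa\sqrt\epsilon$, and which uses (13) with $w=0$. Since $\dot\theta=O(|\theta|)$, we have $|\theta(t)|\asymp\kappa\sqrt\epsilon$. This attack and its derivative are $O(\sqrt\epsilon)$, so it is admissible.

The two output laws have divergence $O(\kappa^2)$. By Pinsker's inequality, their total variation distance is $O(\kappa)$. Suppose that a procedure achieves guarantee (c) with $r<|\theta(T)|/(2C)$, where $C$ is the constant in (16). Without an attack, the event that there is no alarm and $|\check\theta|\le Cr$ has probability at least $1/2$. On the shifted trajectory, this event has probability greater than $1/4$ and implies $\ell>r$. This is a contradiction. Therefore $r_{\rm est}\ge r_{\rm und}\ge c\sqrt\epsilon$ in all cases.

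It remains to treat Theorem 5.2, and Theorems 5.1 and 5.3 for non-involutive $G$ and $\alpha<1/2$.

**Theorem 5.1.** Use the open regime. The outputs have the same law under $\bar P_1$ and $\bar P_{-1}$. For one choice of $\varsigma$, the event $\varsigma\,\omega^T\check\theta\le0$ therefore has probability at least $1/2$. Claim 2 and (16) give $\bar P_\varsigma(\ell\ge c\Delta)\ge0.49$.

For minimal sensing, $\bar P_\varsigma=P_\varsigma$. Let $\tau$ tend to a small positive constant. Then $\Delta\asymp\epsilon^{(1+2\alpha)/(3+2\alpha)}$, as required.

For arbitrary $h_3$, take $\tau\sim\epsilon^{(1-2\alpha)/(9+6\alpha)}$. The hypotheses of Claim 2 hold, and $\tau\Delta^2/\epsilon\sim\kappa^4$. Pinsker's inequality gives $P_\varsigma(\ell\ge c\Delta)>1/4$ for small $\kappa$. Here $\Delta\asymp\epsilon^{(4+4\alpha)/(9+6\alpha)}$. ■

**Theorem 5.2.** Use the stealthy regime with $\varsigma=0$ and $\tau\sim T/2$. By Lemma 7.3(c), the output law is within $C\kappa$ of the attack-free law in total variation. A valid rule thus stays silent with probability at least $3/4-C\kappa$.

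The block energies $\int|u|^2dt$ are independent and $O(\mu^2\delta)$. By Lemma 7.3(d) and Chebyshev's inequality, $\|w\|\ge c\mu$ with probability tending to one. By (7), $\mu\asymp\epsilon^{(3+4\alpha)/(8+8\alpha)}$. ■

**Theorem 5.3.** Use the stealthy regime with $\varsigma=\pm1$, and let $\tau$ tend to a small positive constant. Without an attack, a valid rule stays silent with probability at least $3/4$. For one choice of $\varsigma$, the event of no alarm and $\varsigma\,\omega^T\check\theta\le0$ therefore has attack-free probability at least $3/8$. Lemma 7.3(c), Claim 2 and (16) give, for small $\kappa$,
$$P_\varsigma(\text{no alarm},\ \ell\ge c\Delta)\ge\tfrac38-C\kappa-0.01>\tfrac14 .$$
Here $\Delta\asymp\delta_*^{1+2\alpha}$, and (7) gives the stated exponent. ■

## 8 Conclusion

For the sampled plants of Section 3, read access to the sensors strengthens an actuator attacker by a power of the sampling period. With minimal sensing, it always enlarges the deviation that can escape detection. With minimal or full sensing, it enlarges the order of the transverse estimation error exactly when the attack directions are non-involutive and $\alpha<1/2$. In that case no smooth additional sensors restore the order $\sqrt\epsilon$. The exact rates for intermediate sensor sets remain open.
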